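# Sharp Iteration Bounds for Full-Newton Step Interior-Point Methods on Murty's Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how hard Murty's triangular matrix of order $n$, the classical worst case for pivoting methods, can be for interior-point methods. Let the right-hand side range over the integer vectors with entries of absolute value at most $B$, where $B\ge n$. Starting on the central path, let the barrier parameter be reduced by a factor $2^L$, where $L\ge10$, and put $K=\min\{L,n,\log_2B\}$. Under the best choice of updates, the worst-case number of full-Newton steps is $\Theta(n^{1/4}L+\sqrt n\,K)$ in a 2-norm neighborhood and $\Theta(L+\sqrt n\,K)$ in a two-sided infinity-norm neighborhood. In the latter, each of Murty's two classical right-hand sides needs only $O(L)$ steps. Stacking them gives a problem that needs $\Omega(\sqrt n\,L)$ steps from a suitable center, for $10\le L\le n$. In the same range, for large $n$ and $\kappa\le2^{n/2}$, a $P_*(\kappa)$ variant needs $\Omega(\sqrt{(1+\kappa)n}\,L)$ steps from a class that includes the classical long steps in a wide neighborhood of fixed width and suitably damped kernel-function steps.

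**Keywords:** Horizontal linear complementarity problem (HLCP); Interior-point method (IPM); Murty's matrix; Lower bound

## Introduction

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,s\ge0$ with $Qx+Rs=b$ and $x^Ts=0$. It is a $P_*(\kappa)$-HLCP if

$$Qu+Rv=0\ \Longrightarrow\ (1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0,$$

and it is monotone if this holds with $\kappa=0$. We study the case

$$M_nx-s=b,\quad x,s\ge0,\quad x^Ts=0,\qquad M_n=\begin{bmatrix}1&0&\cdots&0\\2&1&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\2&2&\cdots&1\end{bmatrix}.\tag{P}$$

This problem is monotone, because $u^TM_nu=(\sum_iu_i)^2$. Although it can be solved by forward substitution, Murty [1] showed that standard pivoting methods take exponentially many steps on it. He used two right-hand sides, the all-one vector $e$ and the vector $b^{(n)}$ with

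$$b^{(n)}_i=2^n+2^{n-1}+\dots+2^{n+1-i}.$$

Interior-point methods (IPMs) reduce the gap $x^Ts$ of a $P_*(\kappa)$ problem by a factor $2^L$ in $O((1+\kappa)\sqrt n\,L)$ iterations from a well-centered point [2]. Mansouri and Asadi [3] obtained this bound for HLCPs with full-Newton steps. Ai and Zhang [4] reached $O(\sqrt n\,L)$ for monotone problems in a wide neighborhood, and large-update methods based on kernel functions come within a factor $\log n$ of this order for linear optimization (LO) [5]. Recently Ma, Végh and Vladu [6] proved the bound $O(n^{9/8}\sqrt{1+\kappa}\,L)$.

Lower bounds have been studied mainly for LO. Todd and Ye [7] showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [8] used redundant Klee–Minty cubes to force $\Omega(\sqrt{n/\log^3n})$ turns of the central path. With such cubes, Mut and Terlaky [9] proved the lower bound $n^{1/2-\epsilon}$, for every $\epsilon>0$, for a predictor-corrector method. Allamigeon et al. [10] obtained exponential lower bounds with data of exponential bit length. These bounds all fall short of the order $\sqrt n\,L$, and they use matrices built for the purpose.

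Mansouri and Asadi test their algorithm on Murty's two examples, which are Problems 4.3 and 4.4 of [3]. (The first is listed there in reverse order of the indices. The formula printed for the second right-hand side appears to contain a misprint, and we use Murty's.) They contrast the slow growth of the iteration counts with the behavior of pivoting methods. Since their update parameter is fixed in advance, however, these counts reflect the schedule rather than the problem. This leaves a natural question. Is Murty's matrix really easy for IPMs, and if not, how hard can it be?

In this paper we answer this question up to constant factors for feasible full-Newton step methods in two standard neighborhoods (Theorem 4.2). Each of the two test problems is solved with an update parameter independent of $n$. When the two right-hand sides are stacked, the first block acts on the second as the artificial variable of Lemke's method. The central path then reproduces about $\sqrt n$ of Murty's pivots at every scale, and the classical bound $\sqrt n\,L$ is attained for $10\le L\le n$. No right-hand side sustains this behavior for more than $O(n^{3/2})$ steps. The lower bound extends to polynomial arcs in two-sided neighborhoods, to $\kappa>0$, and to a class of steps that is defined without any neighborhood (Theorems 3.2 and 3.4). Our instances are not LO problems, so we make no claim about LO.

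Several tools come from earlier work. The variables $x\pm s$ are those of the usual reduction to an absolute value equation [11]. Our adaptive step is of the kind introduced in [12], and we count steps by an integral along the path, as in [13]. Charging the difficult part of the path to individual variables is in the spirit of Vavasis and Ye [14]. The slow convergence of Newton steps without strict complementarity is known from [15].

Products, quotients, absolute values and square roots of vectors are taken componentwise. We write $\|\cdot\|_p$ for the $p$-norm and $\|\cdot\|$ for the 2-norm. A pair $(x,s)$ is strictly feasible if it is positive and satisfies the linear equations. The logarithmic length of an interval $[\mu_1,\mu_2]$ is $\log(\mu_2/\mu_1)$. Implied constants are absolute unless we say otherwise.

## Materials and Methods

### 1. Murty's Problem and Its Central Path

Put

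$$y=x-s,\qquad r=x+s,\qquad w=xs,\qquad c_i=b_i-b_{i-1},$$

with $b_0=r_0=0$. Subtracting consecutive rows of (P), we see that $(x,s)$ is feasible if and only if $w\ge0$ and

$$y_i=c_i-r_{i-1},\qquad r_i=\sqrt{y_i^2+4w_i},\qquad i=1,\dots,n.\tag{1}$$

Thus every $w\ge0$ determines exactly one feasible pair. The choice $w=\mu e$ gives the $\mu$-center, and these centers form the central path. The choice $w=0$ gives the solution $(x^*,s^*)$, for which $r^*=|y^*|$.

### 2. The Newton Step

At a strictly feasible pair, a vector $a\in\mathbb R^n$ defines a direction through

$$M_n\Delta x-\Delta s=0,\qquad s\Delta x+x\Delta s=a.\tag{2}$$

Let $\sigma=y/r$, so that $1-\sigma_i^2=4w_i/r_i^2$. With $\Delta r=\Delta x+\Delta s$ and $\Delta r_0=0$, the first equation of (2) reads $\Delta x_i-\Delta s_i=-\Delta r_{i-1}$. Hence the solution is unique and is given by

$$\Delta x_i=\frac{a_i-x_i\Delta r_{i-1}}{r_i},\qquad \Delta s_i=\frac{a_i+s_i\Delta r_{i-1}}{r_i},\qquad \Delta r_i=\frac{2a_i}{r_i}-\sigma_i\Delta r_{i-1}.\tag{3}$$

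The full-Newton step with target $\mu^+>0$ uses $a=\mu^+e-w$ and moves to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$. Then

$$x^+s^+=\mu^+e+\Delta x\Delta s.\tag{4}$$

Since $x^+/x+s^+/s=e+\mu^+w^{-1}>0$, the new pair is strictly feasible as soon as $x^+s^+>0$.

### 3. Proximity Measures and Iteration Counts

With $v=\sqrt{w/\mu}$, we use the measure $\delta$ of [3] and an infinity-norm measure $\rho$:

$$\delta=\frac1{\sqrt2}\|v-v^{-1}\|,\qquad \rho=\|v^2-e\|_\infty .$$

Directly from the definitions,

$$\delta\le\tfrac12\ \Longrightarrow\ \tfrac12\mu e\le w\le2\mu e,\qquad\qquad \rho\le\tfrac12\ \Longrightarrow\ \delta\le\|v^2-e\|.\tag{5}$$

A *run* is a sequence of strictly feasible full-Newton steps that starts at a $\mu^0$-center. Its targets are arbitrary, and the parameter $\mu$ of an iterate is the target that produced it. A run is *narrow* if $\delta\le\frac12$ at every iterate. It is *wide* if $\frac12\mu e\le w\le2\mu e$ at every iterate. By (5), narrow runs are wide.

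Given $b$ and $\mu^0$, consider the least number of steps of a narrow run that ends with $\mu\le2^{-L}\mu^0$. We denote by $N_2(n,L,B)$ the supremum of this number over all $\mu^0>0$ and all integer $b$ with $\|b\|_\infty\le B$. For $B=\infty$ we allow all real $b$. The number $N_\infty(n,L,B)$ is defined in the same way with wide runs.

## Results

### 1. Size of the Newton Direction

In this section we bound the relative displacements in terms of the solution of (P). At a strictly feasible pair define

$$E_0=0,\qquad E_i=|\sigma_i|E_{i-1}+\frac{2w_i}{r_i},\qquad g_i=1+\frac{E_{i-1}}{r_i}.$$

**Lemma 1.1** If $|a|\le tw$ for a scalar $t\ge0$, then the solution of (2) satisfies $|\Delta x|/x\le tg$ and $|\Delta s|/s\le tg$.

**Proof:** By (3) and induction, $|\Delta r_i|\le tE_i$. Therefore
$$\frac{|\Delta x_i|}{x_i}\le\frac{ts_i+tE_{i-1}}{r_i}\le tg_i,$$
and likewise for $\Delta s_i$. □

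**Lemma 1.2** If $b_1\ge0$ and $b_i\le2b_1$ for all $i$, then $g\le2e$ at every strictly feasible pair.

**Proof:** Let $S_i=\sum_{j\le i}(r_j-|y_j|)$. Since $r_j-|y_j|=4w_j/(r_j+|y_j|)\ge2w_j/r_j$, we have $E_i\le S_i$. Starting from $y_1=b_1\ge0$, induction in (1) gives

$$-y_{i+1}=2b_1-b_{i+1}+S_i\ge S_i\ge0,\qquad 1\le i<n.$$

Hence $E_i\le|y_{i+1}|\le r_{i+1}$. Also $g_1=1$. □

For a general right-hand side we put

$$\eta_i=\frac{r_i^*}{\sqrt\mu},\qquad f(\eta)=\min\Big\{\eta,\frac{36n}{\eta}\Big\},\qquad \Phi(\mu)=\sum_{i=1}^nf(\eta_i),$$

where $f(0)=0$. Since $\int_0^\infty f(\eta)\,d\eta/\eta=12\sqrt n$, we have

$$\int_0^\infty\Phi(\mu)\frac{d\mu}{\mu}\le24n^{3/2}.\tag{6}$$

Moreover, multiplying or dividing $\mu$ by $t\ge1$ changes $\Phi$ by a factor of at most $\sqrt t$.

**Lemma 1.3** Let $(x,s)$ be strictly feasible with $\frac12\mu e\le w\le2\mu e$. Then

$$\|g\|_\infty\le\tfrac32\big(1+\Phi(\mu)\big),\qquad \|g\|_4\le\tfrac32\big(n^{1/4}+\Phi(\mu)\big).$$

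**Proof:** Let $D_i=|r_i-r_i^*|$ and $D_0=0$. By (1), $|y_i-y_i^*|=D_{i-1}$. Hence

$$D_i^2-D_{i-1}^2=4(x_i-x_i^*)(s_i-s_i^*)\le4w_i\le8\mu,$$

and so $D_i\le3\sqrt{n\mu}$ for all $i$. We claim that

$$2E_i-D_i\le|\sigma_i|(2E_{i-1}-D_{i-1})+2\sqrt\mu f(\eta_i),\qquad D_{i-1}\le r_i+\sqrt\mu f(\eta_i).\tag{7}$$

Suppose first that $\eta_i<6\sqrt n$, so that $\sqrt\mu f(\eta_i)=r_i^*$. We have $D_{i-1}\le|y_i|+r_i^*$, which gives the second inequality. The first follows from

$$|\sigma_i|D_{i-1}+\frac{4w_i}{r_i}\le\frac{y_i^2+4w_i}{r_i}+r_i^*=r_i+r_i^*\le D_i+2r_i^*.$$

Suppose next that $\eta_i\ge6\sqrt n$. Then $D_{i-1}\le r_i^*/2$, so $y_i$ has the sign of $y_i^*$ and
$$r_i\ge|y_i|\ge r_i^*/2\ge D_{i-1}.$$
This gives the second inequality. Furthermore $\big||y_i|-r_i^*\big|=D_{i-1}$ and

$$0\le r_i-|y_i|\le\frac{4w_i}{r_i}\le\frac{16\sqrt\mu}{\eta_i}.$$

It follows that $D_{i-1}\le D_i+16\sqrt\mu/\eta_i$, and hence

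$$|\sigma_i|D_{i-1}+\frac{4w_i}{r_i}\le D_i+\frac{32\sqrt\mu}{\eta_i}\le D_i+2\sqrt\mu f(\eta_i).$$

This proves (7). Iterating the first inequality of (7), we obtain

$$E_{i-1}\le\tfrac12D_{i-1}+\sqrt\mu\sum_{j<i}f(\eta_j)\prod_{j<l<i}|\sigma_l|.$$

We divide by $r_i$ and use the second inequality of (7) together with $\sqrt\mu/r_i\le\sqrt{1-\sigma_i^2}\le1$. The result is $g\le\frac32e+\zeta$, where

$$\zeta_i=\tfrac12f(\eta_i)+\sum_{j<i}f(\eta_j)\sqrt{1-\sigma_i^2}\prod_{j<l<i}|\sigma_l|.$$

For fixed $j$, the sum $\sum_{i>j}(1-\sigma_i^2)\prod_{j<l<i}\sigma_l^2$ telescopes and is at most 1. By the triangle inequality, $\|\zeta\|\le\frac32\Phi(\mu)$. Both bounds follow. □

### 2. Two Rules for Updating μ

In this section $\mu^+=(1-\theta)\mu$. A full-Newton step with $\theta=0$ is called a centering step.

**Lemma 2.1** Suppose that $\rho\le\frac1{100}$, $g\le4e$ and $0\le\theta\le\frac1{100}$. Then the full-Newton step is strictly feasible and

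$$\rho^+\le17(\rho+\theta)^2\le\tfrac1{100}.$$

In particular, a centering step gives $\rho^+\le\rho/5$.

**Proof:** We have $|\mu^+e-w|\le\frac{\rho+\theta}{1-\rho}\,w$. By (4) and Lemma 1.1,

$$\Big\|\frac{x^+s^+}{\mu^+}-e\Big\|_\infty\le\frac{16(1+\rho)(\rho+\theta)^2}{(1-\theta)(1-\rho)^2}\le17(\rho+\theta)^2 .$$

Hence $x^+s^+>0$, and the assertions follow. □

The second rule is adaptive. For the solution of (2) put

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad \ell(a)=\sqrt{d_x^2+d_s^2},$$

and define $\chi=\|\ell(-w)\|_4$. The resulting algorithm is given in Figure 1.

```
Input: a strictly feasible pair (x, s) and μ⁰ > 0 with δ(x, s; μ⁰) ≤ 1/2;
       an accuracy parameter L.
begin
   μ := μ⁰;
   while μ > 2^(−L) μ⁰ do
   begin
      compute χ from system (2) with a = −xs;
      θ := 1/(1 + 4χ);   μ := (1 − θ) μ;
      take the full-Newton step with target μ;
   end
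end
```

**Figure 1.** Full-Newton step algorithm with adaptive updates.

**Lemma 2.2** Let $\delta\le\frac12$. The step with $\theta=1/(1+4\chi)$ is strictly feasible and gives $\delta^+\le\frac12$. A centering step is strictly feasible and gives $\max\{\delta^+,\rho^+\}\le\delta^2$. Moreover,

$$\tfrac12\le\chi\le\min\{\sqrt{2n},\,2\|g\|_4\}.\tag{8}$$

**Proof:** Monotonicity gives $d_x^Td_s\ge0$, and so

$$\|\ell(a)\|_4\le\|\ell(a)\|\le\|d_x+d_s\|=\|a/(\mu v)\|.$$

In particular $\|\ell(\mu e-w)\|_4\le\sqrt2\delta$ and $\chi\le\|v\|\le\sqrt{2n}$. For $a=-w$ we have $d_x+d_s=-v$. Together with Lemma 1.1 this yields $v/\sqrt2\le\ell(-w)\le\sqrt2\,vg$, and (8) follows from (5).

Now let $a=\mu^+e-w=(1-\theta)(\mu e-w)-\theta w$. Each component of $\ell$ is a seminorm of $a$, and $|d_xd_s|\le\frac12\ell(a)^2$. By (4),

$$\Big\|\frac{x^+s^+}{\mu^+}-e\Big\|=\frac{\|d_xd_s\|}{1-\theta}\le\frac{\big((1-\theta)\sqrt2\delta+\theta\chi\big)^2}{2(1-\theta)}.$$

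For $\theta=0$ the right side equals $\delta^2$. For $\theta=1/(1+4\chi)$ we have $\theta\chi=(1-\theta)/4$, so it is at most $\frac12\big(\frac1{\sqrt2}+\frac14\big)^2<\frac12$. In both cases $x^+s^+>0$, and (5) completes the proof. □

**Corollary 2.3** Let $F(\mu)=\min\{\sqrt{2n},\,3n^{1/4}+3\Phi(\mu)\}$, and let $I$ be an interval. In any sequence of steps with nonincreasing targets, the number of adaptive steps taken from iterates with $\delta\le\frac12$ and $\mu\in I$ is at most

$$1+10\int_IF(\nu)\frac{d\nu}{\nu}.$$

**Proof:** By (8) and Lemma 1.3, $\chi\le F(\mu)$. Also $\mu/\mu^+=1+1/(4\chi)\le\frac32$. Hence $\log(\mu/\mu^+)\ge1/(8\chi)$, and $F(\mu)\le\sqrt{3/2}\,F(\nu)$ for $\nu\in[\mu^+,\mu]$. Therefore
$$1\le10\int_{\mu^+}^{\mu}F(\nu)\,\frac{d\nu}{\nu}.$$
The intervals $[\mu^+,\mu]$ do not overlap, and all except possibly the last lie in $I$. □

### 3. Lower Bounds for the Stacked Problem

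Let $n=m+k$ with $m\ge k\ge1$. Let $\kappa\ge0$, $\omega=\sqrt{1+4\kappa}$ and $0\le\beta\le1/\omega$. The *stacked problem* is the HLCP with

$$Q=\begin{bmatrix}M_m&0\\2\omega\,ee^T&M_k\end{bmatrix},\qquad R=-I,\qquad b=\begin{bmatrix}\beta e\\ b^{(k)}\end{bmatrix},\tag{9}$$

where $ee^T$ is the $k\times m$ all-one matrix. For $\kappa=0$ we have $Q=M_n$. We mark the two blocks of a vector by one and two primes.

If $v=Qu$, then $M_n(\omega u',u'')=(\omega v',v'')$. Hence $\omega^2u'^Tv'+u''^Tv''\ge0$, which shows that (9) is a $P_*(\kappa)$-HLCP. Its centers are obtained by applying (1) to one block after the other. We start at the center with

$$\mu^0=\frac{4^k}{\omega^2m}.$$

At a strictly feasible pair put $z=2\omega\,e^Tx'$ and $W=x'^Ts'$. The first block gives $W=(e^Tx')^2-\beta e^Tx'$, and therefore

$$2\omega\sqrt W\le z\le2+2\omega\sqrt W.\tag{10}$$

The second block reads $M_kx''-s''=b^{(k)}-ze$. This is the system followed by Lemke's method, with artificial variable $z$. We number its components backwards, writing $(p)$ for the index $n+1-p$. With the convention $r_{(k+1)}=z$, recursion (1) becomes

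$$y_{(p)}=2^p-r_{(p+1)},\qquad r_{(p)}=\sqrt{y_{(p)}^2+4w_{(p)}},\qquad p=k,\dots,1.\tag{11}$$

**Lemma 3.1** Let $1\le l<k$ and $h=2^{l-1}$. Suppose that a strictly feasible pair has $z=(4j+1)h\le2^{k+1}$ for an integer $j\ge0$, and that $w''\le\frac{h^2}{16}e$. Then $y_{(l)}<0$ if $j$ is even, and $y_{(l)}>0$ if $j$ is odd.

**Proof:** Define $u_{k+1}=z$ and $u_p=|2^p-u_{p+1}|$. This is (11) with $w''=0$. Since $0\le z\le2^{k+1}$, downward induction shows that for $p\le k$ the number $u_p$ is the distance from $z$ to the set of odd multiples of $2^p$. We first prove that

$$\sum_{p=l+1}^k\frac1{u_p}\le\frac2h.\tag{12}$$

Every $u_p$ in this sum is at least $h$. For $p<p'\le k$, an odd multiple of $2^p$ and an odd multiple of $2^{p'}$ differ by at least $2^p$, so $u_p+u_{p'}\ge2^p$. Among any $q\ge2$ indices in the sum, the second largest is at least $l+q-1$. Hence one of these indices has $u_p\ge2^{l+q-2}=2^{q-1}h$. The $q$-th smallest of the numbers $u_p$ is therefore at least $2^{q-1}h$, and (12) follows.

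Let $\epsilon_p=|r_{(p)}-u_p|$, so that $\epsilon_{k+1}=0$. Suppose that $l<p\le k$ and $\epsilon_{p+1}\le h/2$. Then $\big||y_{(p)}|-u_p\big|\le\epsilon_{p+1}\le u_p/2$, and

$$0\le r_{(p)}-|y_{(p)}|\le\frac{2w_{(p)}}{|y_{(p)}|}\le\frac{h^2}{4u_p}.$$

Thus $\epsilon_p\le\epsilon_{p+1}+h^2/(4u_p)$. By (12) and downward induction, $\epsilon_p\le h/2$ for all $p>l$.

Finally, $u_{l+1}=3h$ for even $j$ and $u_{l+1}=h$ for odd $j$. Since $y_{(l)}=2h-r_{(l+1)}$, the lemma follows. □

**Theorem 3.2** Let a continuous curve of strictly feasible pairs of (9) lead from the $\mu^0$-center to a pair with $x^Ts\le2^{-L}n\mu^0$. Suppose that it consists of $N$ polynomial arcs of degree at most $d$, where $d\ge1$, and that all its points satisfy

$$w''\le\Gamma\,\frac Wm\,e.\tag{13}$$

This holds, in particular, if $\max_iw_i\le\Gamma\min_iw_i$ along the curve. Put $G=\sqrt{(1+4\kappa)n/\Gamma}$. If $G\ge102d$, then

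$$N\ge\frac{G}{102d}\,\min\Big\{\frac L2-4,\ k-\log_2G\Big\}.\tag{14}$$

**Proof:** Let $J$ be the largest power of two with $18J\le\omega\sqrt{m/\Gamma}$. Since $n/2\le m\le n$, we have $G/51<J\le G/18$. Call an integer $l\ge1$ admissible if

$$2^{k+2-L/2}\le2^lJ\le2^{k-2}.$$

The number of admissible integers is at least the minimum in (14), and each of them is less than $k$. To an admissible $l$, with $h=2^{l-1}$, we attach the test values

$$(4j+1)h,\qquad j=J,\dots,2J.$$

They lie in $(4Jh,9Jh]$, and all test values of $l$ are smaller than those of $l+1$.

By (10), the curve starts with $z\ge2^{k+1}$, which is above every test value. It ends with $z\le2+2^{k+2-L/2}\le4Jh$ for every admissible $l$, which is below every test value. Whenever $z$ equals a test value of $l$, relations (10) and (13) give

$$w_i\le\frac{\Gamma z^2}{4\omega^2m}\le\frac{81\,\Gamma J^2h^2}{4\omega^2m}\le\frac{h^2}{16},\qquad i>m,$$

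so Lemma 3.1 applies.

Parametrize the curve by $t\in[0,N]$ so that it is polynomial on each $[i-1,i]$. For every test value, mark the first time at which $z$ attains it. By continuity, larger values are attained earlier. The marked times of different $l$ therefore span disjoint closed intervals $I_l$.

At the $J+1$ marked times in $I_l$, the function $y_{(l)}$ alternates in sign. After each of the first $J$ of these times, take its first zero. These $J$ zeros are distinct, and $y_{(l)}$ is nonzero immediately before each of them. An interval $(i-1,i]$ that contains one of them thus carries a nonzero polynomial, and it contains at most $d$ of them.

It follows that $I_l$ meets at least $J/d$ of the intervals $(i-1,i]$. Hence it contains at least $J/d-1\ge G/(102d)$ of the integers $1,\dots,N$. Summing over the admissible $l$ proves (14). □

Long-step methods use the one-sided neighborhood $w\ge\gamma(x^Ts/n)e$, where no bound of this geometric kind can hold. Indeed, in a monotone problem the segment between the centers for $\mu$ and $\mu/2$ satisfies $w\ge\frac\mu2e$ and $x^Ts\le n\mu$, because $\log w_i$ is concave and $x^Ts$ is convex along it. We now show that the usual search directions cannot exploit such segments.

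For a step between strictly feasible pairs, with $a=s\Delta x+x\Delta s$, put

$$\lambda=\frac{x^+}{x}+\frac{s^+}{s}=2e+\frac aw>0.$$

For $\Lambda\ge1$, we call the step *$\Lambda$-balanced* if, for all $i$ and $j$,

$$w_i\le w_j\ \Longrightarrow\ \lambda_j\le\lambda_i\le\Lambda\lambda_j.$$

The following steps are balanced whenever they are strictly feasible.

**(a)** Let $w\ge\gamma(x^Ts/n)e$ with $0<\gamma\le1$, let $0\le\nu\le x^Ts/n$, and take
$$a=\alpha_1\min\{\nu e-w,0\}+\alpha_2\max\{\nu e-w,0\},\qquad \alpha_1,\alpha_2\in[0,1].$$
For $\alpha_1=\alpha_2$ this is the classical damped step with an arbitrary centering parameter. In general it is the step of Ai and Zhang [4]. Here $\lambda_i$ is a nonincreasing function of $w_i$ with values in $[1,1+1/\gamma]$, so we may take $\Lambda=1+1/\gamma$.

**(b)** Let $a=-\alpha\mu v\psi'(v)$ with any $\mu>0$, where $\psi'(t)/t$ is nondecreasing, as it is for the eligible kernel functions of [5]. Suppose that the step size $\alpha\geq0$ satisfies $\alpha|\psi'(v)|\le v$. Then $\lambda=2e-\alpha\psi'(v)/v$ has entries in $[1,3]$, and we may take $\Lambda=3$.

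**Lemma 3.3** In problem (P) with $b=0$, a step with $\lambda=\lambda_*e$ leads to $(x^+,s^+)=\frac{\lambda_*}2(x,s)$.

**Proof:** The direction $(\frac{\lambda_*}2-1)(x,s)$ solves (2) with $a=(\lambda_*-2)w$, and the solution is unique. □

**Theorem 3.4** Let $\beta=0$ in (9), and suppose that $G=\sqrt{(1+4\kappa)n}/\Lambda\ge102$. Every sequence of $\Lambda$-balanced steps from the $\mu^0$-center to a pair with $x^Ts\le2^{-L}n\mu^0$ has at least

$$\frac G{102}\,\min\Big\{\frac L2-4,\ k-\log_2G\Big\}$$

steps. For fixed $\Lambda$, large $n$, $k=\lfloor n/2\rfloor$, $\kappa\le2^{n/2}$ and $10\le L\le n$, this is $\Omega(\sqrt{(1+\kappa)n}\,L)$, with a constant depending on $\Lambda$.

**Proof:** We show by induction that at every iterate there is a $\pi>0$ with

$$w'=\pi e,\qquad w''\le\Lambda^2\pi e.\tag{15}$$

This holds at the center. If it holds before a balanced step, then the first $m$ entries of $\lambda$ have a common value $\lambda_*$. Lemma 3.3, applied to the first block, shows that its new products all equal $\pi^+=\lambda_*^2\pi/4$.

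For $i>m$, the arithmetic-geometric mean inequality gives $w_i^+\le\lambda_i^2w_i/4$. If $w_i\ge\pi$, then $\lambda_i\le\lambda_*$ and $w_i\le\Lambda^2\pi$. If $w_i\le\pi$, then $\lambda_i\le\Lambda\lambda_*$. In both cases $w_i^+\le\Lambda^2\pi^+$, so (15) is preserved.

Shortening a step by a factor $\alpha\in[0,1]$ replaces $\lambda$ by $2(1-\alpha)e+\alpha\lambda$, and the shortened step is again $\Lambda$-balanced. Hence (15) holds on the whole polygon through the iterates. Theorem 3.2 now applies with $\Gamma=\Lambda^2$ and $d=1$. For the last assertion, note that $\log_2G\le n/4+O(\log n)$. □

For balanced steps with fixed $\Lambda$, the factor $\sqrt{1+\kappa}$ obtained in [6] therefore cannot be replaced by a smaller power of $1+\kappa$, even at the cost of a polynomial factor in $n$.

### 4. Complexity Analysis

We return to problem (P). One further lower bound is needed.

**Lemma 4.1** Let $b=0$. To reach $\mu\le2^{-L}\mu^0$, a wide run needs at least $(L-1)/2$ steps, and a narrow run needs at least $n^{1/4}L/4$ steps.

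**Proof:** By Lemma 3.3, all iterates have $w=\pi e$, where

$$\pi^+=\frac{(\pi+\mu^+)^2}{4\pi}\ge\max\Big\{\frac\pi4,\ \mu^+\Big\}.$$

A wide run ends with $\pi\le2^{1-L}\mu^0$, which gives the first bound.

For the second, let $t=\log(\pi/\mu^+)$. Since $\pi\ge\mu$ at every iterate, $t\ge\log(\mu/\mu^+)$. Every entry of $v^+$ equals $\cosh(t/2)\ge1+t^2/8$, so $\delta^+\ge\sqrt{n/2}\;t^2/8$. Thus $\delta^+\le\frac12$ forces $\log(\mu/\mu^+)\le2.4\,n^{-1/4}$. The bound follows because $(\log2)/2.4>\frac14$. □

**Theorem 4.2** Let $n\ge2$, $L\ge10$ and $n\le B\le\infty$, and put $K=\min\{L,n,\log_2B\}$. Then

$$N_2(n,L,B)=\Theta\big(n^{1/4}L+\sqrt n\,K\big),\qquad N_\infty(n,L,B)=\Theta\big(L+\sqrt n\,K\big).$$

The algorithm in Figure 1 attains the first bound.

**Proof:** *Lower bounds.* In view of Lemma 4.1, it suffices to prove $N_\infty=\Omega(\sqrt n\,K)$, and we may assume that $n$ is large. Take the stacked problem with $\kappa=0$, $\beta=1$ and

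$$k=\min\{\lfloor n/2\rfloor,\ \lfloor\log_2B\rfloor-1\}.$$

Its matrix is $M_n$, and its right-hand side is integral with entries below $2^{k+1}\le B$.

By (2) and (4), the products along a full-Newton step are

$$(1-\alpha)w+\alpha(1-\alpha)\mu^+e+\alpha^2w^+,\qquad 0\le\alpha\le1.$$

In a wide run, the largest entry of each of $w$, $e$ and $w^+$ is at most four times its smallest entry. The same is then true of this nonnegative combination. The run ends with $x^Ts\le2^{1-L}n\mu^0$.

We apply Theorem 3.2 with $\Gamma=4$, $d=1$, and $L-1$ in place of $L$. Here $G=\sqrt n/2$. Since $k\ge\log_2n-2$, we have $k-\log_2G\ge k/2$. Also $(L-1)/2-4\ge L/20$. The run therefore has $\Omega(\sqrt n\min\{L,k\})=\Omega(\sqrt n\,K)$ steps.

*Upper bound for $N_2$.* Let $\mathcal C_1$ be the set of $\mu$ for which $1/n\le\eta_i\le36n^2$ for some $i$. It is a union of at most $n$ intervals, each of logarithmic length $O(\log n)$. Outside $\mathcal C_1$ we have $\Phi\le1$.

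If $B<\infty$, then (1) shows that every nonzero $r_i^*$ is an integer between 1 and $2nB$. In that case $\mathcal C_1$ is contained in the interval
$$\mathcal C_2=\big[(36n^2)^{-2},\,(2n^2B)^2\big],$$
whose logarithmic length is $O(\log B)$.

By Lemma 2.2, the algorithm in Figure 1 produces a narrow run. We estimate the integral in Corollary 2.3 over $[2^{-L}\mu^0,\mu^0]$ in three ways.

- The inequality $F\le\sqrt{2n}$ gives $O(\sqrt n\,L)$.
- Relation (6) gives $O(n^{1/4}L+n^{3/2})$.
- Using $F\le\sqrt{2n}$ on $\mathcal C_2$ and $F\le6n^{1/4}$ elsewhere gives $O(n^{1/4}L+\sqrt n\log B)$.

The smallest of these is $O(n^{1/4}L+\sqrt n\,K)$.

*Upper bound for $N_\infty$.* We already have $N_\infty\le N_2=O(\sqrt n\,L)$. Let $\mathcal C$ be $\mathcal C_1$ or $\mathcal C_2$. We take adaptive steps while $\mu\in\mathcal C$, and steps with $\theta=\frac1{100}$ while $\mu\notin\mathcal C$. In the second case Lemma 1.3 gives $g\le3e$, so Lemma 2.1 maintains $\rho\le\frac1{100}$.

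When $\mu$ leaves $\mathcal C$, three centering steps give $\rho\le\frac1{256}$ by Lemma 2.2. When $\mu$ enters $\mathcal C$, we still have $\Phi\le0.99^{-1/2}$ and hence $g\le4e$. By Lemma 2.1 and (5), $O(\log n)$ centering steps then restore $\delta\le\frac12$. The resulting run is wide, and it changes its rule at most twice for each component of $\mathcal C$.

There are $O(L)$ steps with $\theta=\frac1{100}$. For $\mathcal C=\mathcal C_1$, Corollary 2.3 and (6) bound the number of remaining steps by
$$O(n\log n+n^{5/4}\log n+n^{3/2})=O(n^{3/2}).$$
For $\mathcal C=\mathcal C_2$ their number is $O(\sqrt n\log B)$. Taking the best of the three runs completes the proof. □

Damping and one-sided neighborhoods do not improve the second bound.

**Corollary 4.3** Fix $0<\gamma\le\frac14$, and let $n,L,B,K$ be as in Theorem 4.2. In the worst case over $b$ and the starting center, the least number of steps of type (a) that reduce $x^Ts$ by a factor $2^L$ is $\Theta(L+\sqrt n\,K)$, with constants depending on $\gamma$.

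**Proof:** By (4) and monotonicity, every iterate of a run has $x^Ts\ge n\mu$. The wide runs constructed above have nonincreasing targets and satisfy $w\ge\frac14(x^Ts/n)e$, so their steps are of type (a). Using $L+1$ in place of $L$ gives the upper bound.

For $b=0$, Lemma 3.3 and $\lambda\ge e$ show that a step of type (a) reduces the gap by a factor of at most 4. This gives $\Omega(L)$, which suffices for bounded $n$. For large $n$, Theorem 3.4 with $\kappa=0$, $\Lambda=1+1/\gamma$ and the same $k$ as above gives $\Omega(\sqrt n\,K)$. □

### 5. The Test Problems

We can now compare the two test problems of [3] with their combination.

**Corollary 5.1** Let $L\ge10$.

1. For $b=e$ and for $b=b^{(n)}$, starting at any center, full-Newton steps with the fixed value $\theta=\frac1{100}$ form a wide run. It reduces $\mu$ by a factor $2^L$ in at most $\lceil69L\rceil$ steps, for every $n$.
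2. For $b=(e,b^{(k)})$ with $k=\lfloor n/2\rfloor$, starting at the center with $\mu^0=4^k/(n-k)$, the shortest wide run that achieves this reduction has $\Theta(\sqrt n\,L)$ steps whenever $L\le n$.

**Proof:** Both vectors in part 1 satisfy $0\le b_i\le2b_1$. The claim follows from Lemmas 1.2 and 2.1 and the inequality $0.99^{69}<\frac12$.

In part 2 the upper bound follows from Corollary 2.3. For large $n$ the lower bound was obtained in the proof of Theorem 4.2. For bounded $n$ it is trivial, since $L\le n$. □

The growth with $n$ reported in [3] is thus due to the choice of $\theta$. For other right-hand sides of the same matrix, no choice of updates in these neighborhoods avoids it. We report no computations. The constants have not been optimized, and for $\kappa=0$ and $\Gamma=4$ Theorem 3.2 applies only when $n\ge204^2$.

### 6. Concluding Remarks and Further Research

We have determined the worst-case order of the number of full-Newton steps for Murty's matrix in a 2-norm and in an infinity-norm neighborhood. The larger neighborhood removes the factor $n^{1/4}$ from the first term of the bound. The term $\sqrt n\min\{L,n,\log_2B\}$ remains, and it remains for balanced steps with fixed $\Lambda$ as well.

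Theorem 3.4 uses a central starting point and a problem without strict complementarity. It does not cover Mehrotra-type corrections, or kernel-function methods with unrestricted line search. These are covered only by Theorem 3.2, when their trajectories satisfy (13). It would be interesting to know whether they can solve the stacked problem in $o(\sqrt n\,L)$ steps. Infeasible methods and a sharp version of Theorem 4.2 for $\kappa>0$ are further topics for research.
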